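# A Sharp Repetition Law for Overlapping Block Relaxation and Matrix Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sweep of block Gauss–Seidel, multiplicative Schwarz, or iterative block matrix inversion (IBMI) visits each of $K$ blocks once. For some symmetric positive definite matrices, every such ordering is slower than random block selection by a factor of order $K^2$. We determine, up to absolute constants, how much of this loss a fixed sweep can recover by repeating $m\le K/2$ updates. Suppose that each block has at most $b$ indices and that the additive Schwarz operator has smallest eigenvalue $\lambda\le1$. In the worst case, the best attainable contraction gap per sweep has order

$$\lambda\left(\frac{1+m/\log(2b)}{K}\right)^{2}.$$

The law holds both for the energy norm and for the exact asymptotic factor. The rate is attained for every overlapping cover and every initial ordering by appending updates chosen deterministically from the matrix in polynomial time. A matching construction with disjoint blocks shows that no sweep of the same length does better by more than a constant factor.

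A random tail, drawn once without inspecting the matrix, attains the same bound with probability $1-\eta$ if $\log(2b)$ is replaced by $\log(Kb/\eta)$. All constants are explicit but large.

**Keywords:** iterative block matrix inversion, Gauss–Seidel method, multiplicative Schwarz method, sweep ordering, products of projections, barrier method

# 1 Introduction

Iterative block matrix inversion [1] approximates the inverse of a symmetric positive definite (SPD) matrix $A$ by cycling through a cover $I_1,\dots,I_K$ of the index set. Nguyen [2] showed that its error is propagated by the product of energy projections that also governs block Gauss–Seidel and multiplicative Schwarz iterations. He computed the exact asymptotic factor of a given sweep from $A$ and proved that minimizing it over orderings is NP-hard. This leaves the design question open: what contraction can be *guaranteed* by a sweep that is fixed before the iteration starts?

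Random selection supplies the benchmark. Let $\lambda$ be the smallest eigenvalue of the sum of the $K$ local projectors. When $\lambda\le1$, a run of $K$ independent uniform updates removes a fraction of order $\lambda$ of the expected squared error in the slowest mode. Reordering cannot reach this benchmark. Sun and Ye [3] found a matrix on which every permutation removes only a fraction of order $\lambda/K^2$.

We therefore allow a sweep to contain $m$ additional updates. Let $Q_w$ be the propagator of a sweep $w$ in energy coordinates. Suppose that all blocks have size at most $b$, and put

$$q:=\lceil\log_2(2b)\rceil,\qquad \theta:=\left(\frac{1+m/q}{K}\right)^2. \tag{1}$$

Our main result has two matching halves. For $0\le m\le K$, every ordering of every cover can be extended by at most $m$ updates to a sweep $w$ with

$$1-\|Q_w\|_2^2\ \ge\ 10^{-12}\,\theta\,\min\{\lambda,1\}. \tag{2}$$

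Conversely, for $0\le m\le K/2$ there is an instance with disjoint blocks and $\lambda\le1$ on which every sweep of length at most $K+m$ satisfies

$$1-\rho(Q_w)^2\ \le\ 10240\,\theta\,\lambda. \tag{3}$$

Since $\rho(Q_w)\le\|Q_w\|_2$, these inequalities determine the worst case for both the norm and the spectral radius.

Three consequences describe the law. Repetition pays quadratically: once $m\ge q$, the slowdown falls from order $K^2$ to order $(Kq/m)^2$. For point relaxation, repeating a fixed fraction $\varepsilon\le1/2$ of the updates leaves a slowdown of order $\varepsilon^{-2}$, independently of the dimension. For block relaxation, the same budget leaves a slowdown of order $\min\{K,\varepsilon^{-1}\log(2b)\}^2$. Thus the block size enters through a squared logarithm that cannot be removed, while the overlap and the ambient dimension have no effect beyond $\lambda$.

The proof of (2) rests on an estimate for trajectories of orthogonal projections. It shows that the directions in which a sweep performs badly have small effective dimension, and that each block sees them with bounded strength. A barrier potential then selects updates that repair these directions. The difficulty is that each selected update moves the error on which all later updates act. We handle this by measuring the sweep against a reference form that grows with the sweep itself.

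***Contributions and scope.***

The principal contribution is the sharp law (Theorem 6.4). It combines (i) a deterministic extension algorithm with a guarantee in the Loewner order (Theorem 5.1) and (ii) an obstruction for all $K\ge2$, $b\ge1$ and $m\le K/2$ (Theorem 6.3). We also give (iii) a random extension that needs no computation with $A$ (Theorem 5.4). The results concern exact local solves and worst-case rates. The deterministic algorithm costs more than one direct inversion, so we do not claim that it accelerates a single solve.

***Relation to prior work.***

The randomized benchmark is due to Strohmer and Vershynin [4], Leventhal and Lewis [5], and, for subspace correction, Griebel and Oswald [6]. Sun and Ye [3] established the $K^2$ slowdown for point updates, which is the case $b=1$, $m=0$ of our law. They asked whether another deterministic rule could avoid it. Symmetrizing the sweep does not [7]. Oswald and Zhou [8] used paving to find a point ordering with gap at least $\lambda/(1+C\lambda_{\max})^2$, where $\lambda_{\max}\le K$ is the largest eigenvalue of the projector sum. Yu and Diakonikolas [9] recently gave tight bounds for a prescribed cyclic Kaczmarz order. Li and Sun [10] proved that a fresh random permutation in every sweep attains the randomized rate in expectation. Our sweep, in contrast, is the same in every iteration and contracts every error vector.

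The moving barrier comes from Batson, Spielman and Srivastava [11]. Power-type potentials come from Allen-Zhu, Liao and Orecchia [12] and from Lee and Sun [13], whose use of the Lieb–Thirring inequality we follow. Summands of higher rank are treated in [14], and an exponent adapted to the rank also appears in [15]. Those works select terms of a fixed sum, whereas our terms depend on all earlier choices. Our reference form is a Moreau envelope, a device used for random permutations in [10]. The obstruction uses the matrix of [3] as its building block.

# 2 Energy projections and sweeps with repeated blocks

Let $A\in\mathbb R^{n\times n}$ be SPD. Let $I_1,\dots,I_K$, with $K\ge2$, be nonempty proper subsets that cover $[n]=\{1,\dots,n\}$ and satisfy $|I_k|\le b$. We write $I$ for an identity matrix and $\preceq$ for the Loewner order.

## 2.1 One block update

Let $E_k$ be the coordinate embedding of $I_k$, and set

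$$P_k:=A^{1/2}E_kA_{I_kI_k}^{-1}E_k^\top A^{1/2}.$$

This is an orthogonal projector of rank $|I_k|$. An exact block relaxation for a linear system maps the scaled error $x=A^{1/2}e$ to $(I-P_k)x$. For IBMI with symmetric iterate $X$, the scaled error $\mathcal E=A^{1/2}(X-A^{-1})A^{1/2}$ is mapped to $(I-P_k)\mathcal E(I-P_k)$ [2, Theorem 2.1 and Proposition 2.2].

Define

$$S:=\sum_{k=1}^KP_k,\qquad \lambda:=\lambda_{\min}(S).$$

The matrix $S$ is similar to the additive Schwarz operator, and $\lambda>0$ because the blocks cover $[n]$. For disjoint blocks, $S$ is similar to the block-Jacobi scaling of $A$, and $\lambda\le1$.

If $x_T$ results from $T$ independent uniform updates, then

$$\mathbb E\|x_T\|^2\le(1-\lambda/K)^T\|x_0\|^2,$$

because $\mathbb E\|(I-P_k)x\|^2=x^\top(I-S/K)x$. If $Sx_0=\lambda x_0$, then

$$\mathbb E\|x_T\|^2\ge\|\mathbb Ex_T\|^2=(1-\lambda/K)^{2T}\|x_0\|^2.$$

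This justifies the benchmark used in the introduction.

## 2.2 Words and energy loss

A *sweep* is a word $w=(i_1,\dots,i_T)$ over $[K]$, with repetitions allowed. Put

$$Q_w:=(I-P_{i_T})\cdots(I-P_{i_1}),\qquad W_w:=I-Q_w^\top Q_w,\qquad S_w:=\sum_{t=1}^TP_{i_t}.$$

Then $\lambda_{\min}(W_w)=1-\|Q_w\|_2^2$. Writing $wk$ for $w$ followed by the letter $k$, we have

$$W_{wk}=W_w+Q_w^\top P_kQ_w. \tag{4}$$

After $r$ repetitions of $w$, the IBMI error obeys

$$\|\mathcal E^{(r)}\|_2\le\|Q_w\|_2^{2r}\,\|\mathcal E^{(0)}\|_2. \tag{5}$$

Its exact worst-case asymptotic factor is $\rho(Q_w)^2$ [2, Theorem 3.3].

# 3 Regularized trajectory estimates

Fix $\mu\ge1$. The *reference form* of a word $w$ and its complement are

$$F_w:=S_w(S_w+\mu I)^{-1},\qquad G_w:=I-F_w.$$

Completing the square gives

$$x^\top F_wx=\min_y\Big\{\|x-y\|^2+\mu^{-1}y^\top S_wy\Big\}, \tag{6}$$

with the minimum attained at $y=G_wx$. Our aim will be to make $\mu W_w$ dominate a fixed multiple of $S(S+\mu I)^{-1}$.

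**Lemma 3.1** (Trajectory estimates)**.** *Let $w=(i_1,\dots,i_T)$, omit the subscript $w$ from $Q,W,F,G$, and set $N:=F+\mu W$. For every position $t$,*

$$GP_{i_t}G\preceq N,\qquad P_{i_t}\preceq4N,\qquad Q^\top P_{i_t}Q\preceq4N. \tag{7}$$

*Moreover,*

$$\sum_{t=1}^TQ^\top P_{i_t}Q\succeq\frac\mu2\,(F-2\mu W),\qquad \sum_{t=1}^TGP_{i_t}G\preceq\mu F, \tag{8}$$

*and, for every letter $k$,*

$$F\preceq F_{wk}\preceq F+\mu^{-1}GP_kG. \tag{9}$$

*Proof* Fix $x=x_0$, and define $d_t=P_{i_t}x_{t-1}$ and $x_t=x_{t-1}-d_t$. Then

$$P_{i_t}x_t=0,\qquad x_T=Qx,\qquad x^\top Wx=\sum_t\|d_t\|^2.$$

Since $\langle x_{t-1},d_t\rangle=\|d_t\|^2$, every vector $y$ satisfies

$$\|x_t-y\|^2-\|x_{t-1}-y\|^2=2\langle P_{i_t}y,d_t\rangle-\|d_t\|^2. \tag{10}$$

We also have $2|\langle P_{i_t}y,d_t\rangle|\le\mu^{-1}\|P_{i_t}y\|^2+\mu\|d_t\|^2$.

First take $y=Gx$. Summing (10) and using (6) gives, for $0\le t\le T$,

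$$\|x_t-y\|^2\le\|x-y\|^2+\mu^{-1}y^\top S_wy+\mu\,x^\top Wx=x^\top Nx.$$

Hence any two points of the trajectory are at squared distance at most $4x^\top Nx$. For $z\in\{y,x_0,x_T\}$,

$$\|P_{i_t}z\|=\|P_{i_t}(z-x_t)\|\le\|z-x_t\|.$$

This proves (7).

Next take $y=x_T$. Summing (10) over all positions gives

$$\|x-y\|^2\le\mu^{-1}y^\top S_wy+(\mu+1)\,x^\top Wx.$$

By (6), $F\preceq2\mu^{-1}Q^\top S_wQ+2\mu W$, which is the first inequality in (8). The second follows from $GS_wG=\mu FG\preceq\mu F$.

Finally, the minimum in (6) is increasing in $S_w$. Testing the minimum for $wk$ at $y=Gx$ gives the upper bound in (9). □

The estimates do not depend on the length of the word or on the multiplicities of its letters. They already recover the classical $K^{-2}$ bound.

**Corollary 3.2** (Sweeps without repetition)**.** *If $w$ is a permutation of $[K]$ and $\mu=8K$, then $\mu W_w\succeq F_w$.*

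*Proof* Here $S_w=S$. Sum the middle inequality in (7) and use $F_w\preceq S/\mu$ to obtain $S\preceq S/2+4K\mu W_w$. Thus $\mu W_w\succeq S/\mu\succeq F_w$. □

# 4 A barrier potential for growing sweeps

Fix an integer $p\ge1$, assume $\mu\ge5p$, and let $f(y):=(1+y)^p-1$. For $B\succ0$ and $F\succeq0$, define

$$\varphi(B,F):=\operatorname{tr}f\big(B^{-1/2}FB^{-1/2}\big)=\operatorname{tr}(I+B^{-1}F)^p-n.$$

This potential is nonnegative and invariant under a simultaneous congruence of $B$ and $F$. By the min–max principle, it is increasing in $F$ and decreasing in $B$.

We use three standard facts.

**(F1)** The map $(B,X)\mapsto\varphi(B,XX^\top)=\operatorname{tr}f(X^\top B^{-1}X)$ is jointly convex. Indeed, $X^\top B^{-1}X$ is jointly convex in the Loewner order, and $\operatorname{tr}f$ is convex and increasing on positive semidefinite matrices.

**(F2)** If $C$ is a symmetric contraction and $Y\succeq0$, then $\operatorname{tr}f(CYC)\le\operatorname{tr}\big(C^2f(Y)\big)$. This is Jensen's inequality in an eigenbasis of $CYC$, using $f(0)=0$.

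**(F3)** If $Z,R\succeq0$, then $\operatorname{tr}(Z^{1/2}RZ^{1/2})^p\le\operatorname{tr}(Z^pR^p)$. This is the Lieb–Thirring inequality [16].

## 4.1 States and normalized increments

A *state* is a pair $(w,B)$ consisting of a word $w=(i_1,\dots,i_T)$ and a matrix $B\succ0$ with

$$\mu W_w\preceq B+\tfrac14F_w. \tag{11}$$

Its potential is $\varphi(B,F_w)$. Associate with it the matrices

$$Y:=B^{-1/2}F_wB^{-1/2},\qquad Z:=I+Y,$$

$$D_t:=B^{-1/2}Q_w^\top P_{i_t}Q_wB^{-1/2},\qquad U_t:=B^{-1/2}G_wP_{i_t}G_wB^{-1/2},$$

and the scalar $M:=\operatorname{tr}(YZ^p)$. The matrix $D_t$ describes the extra loss produced by repeating the letter $i_t$. The matrix $U_t$ controls the accompanying growth of the reference form.

**Lemma 4.1** (Normalized estimates)**.** *In every state,*

$$D_t\preceq5Z,\qquad U_t\preceq\tfrac54Z,\qquad \sum_tU_t\preceq\mu Y,\qquad \operatorname{tr}(YZ^{-1})\le\frac{5Tb}\mu, \tag{12}$$

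*and*

$$\sum_t\operatorname{tr}\big(D_tf(Y)\big)\ge\frac{\mu M}8-13\cdot10^p\,Tb. \tag{13}$$

*Proof* By (11), $N\preceq\frac54(B+F_w)$. The first three bounds in (12) now follow from (7) and (8). Each matrix $B^{-1/2}P_{i_t}B^{-1/2}$ has rank at most $b$ and is bounded by $5Z$. Its trace against $Z^{-1}$ is therefore at most $5b$. Since $F_w\preceq S_w/\mu$, the fourth bound follows.

Inequalities (8) and (11) also give

$$\sum_tD_t\succeq\frac\mu4\,(Y-4I). \tag{14}$$

We claim that, for $y\ge0$,

$$(y-4)f(y)\ge\tfrac12y(1+y)^p-10^{p+1}\frac y{1+y}. \tag{15}$$

For $y\ge9$, use $y-4\ge5y/9$ and $f(y)\ge\frac9{10}(1+y)^p$. For $y\le9$, convexity gives $f(y)\le10^py/9$, so

$$\tfrac12y(1+y)^p-(y-4)f(y)\le\big(\tfrac12+\tfrac49\big)10^py\le10^{p+1}\frac y{1+y}.$$

Take the trace of (14) against $f(Y)\succeq0$. Then (15) and the last bound in (12) yield (13). □

The last bound in (12) is the effective-dimension estimate. The number of eigenvalues of $Y$ that exceed one is at most $10Tb/\mu$, whatever the order of the updates.

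## 4.2 Shifting the barrier and appending a block

We use two moves. A *shift* by $\delta>0$ replaces $(w,B)$ by $(w,B-\delta F_w)$. *Appending* the letter $k$ replaces $(w,B)$ by $(wk,\,B+\mu Q_w^\top P_kQ_w)$.

**Lemma 4.2** (Cost of a shift)**.** *If $p\delta\|Y\|_2\le1/2$, then $B-\delta F_w\succ0$, and the shift increases the potential by at most $2p\delta M$.*

*Proof* Positivity follows from $\delta\|Y\|_2<1$. Each eigenvalue $y$ of $Y$ becomes $y/(1-\delta y)$, and

$$\Big(1+\frac y{1-\delta y}\Big)^p\le\frac{(1+y)^p}{(1-\delta y)^p}\le\frac{(1+y)^p}{1-p\delta y}\le(1+y)^p(1+2p\delta y).$$

Sum over the eigenvalues. □

**Lemma 4.3** (Effect of one repeated update)**.** *Set*

$$\gamma_t:=\operatorname{tr}\big(D_t(I+D_t)^{-1}f(Y)\big),\qquad h_t:=\operatorname{tr}(U_tZ^{p-1}).$$

*Appending the letter $i_t$ decreases the potential by at least*

$$\frac{\gamma_t}2-\frac{4p}\mu\,h_t. \tag{16}$$

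*Proof* Write $D=D_t$ and $U=U_t$. By (9), congruence invariance and monotonicity, the new potential is at most $\varphi(I+D/2,\,Y+U/\mu)$.

The pair $\big(I+D/2,\ [\,Y^{1/2}\ \ (U/\mu)^{1/2}\,]\big)$ is the midpoint of

$$\big(I+D,\ [\,Y^{1/2}\ \ 0\,]\big)\qquad\text{and}\qquad\big(I,\ [\,Y^{1/2}\ \ 2(U/\mu)^{1/2}\,]\big).$$

By (F1), the new potential is therefore at most

$$\tfrac12\varphi(I+D,Y)+\tfrac12\varphi(I,Y+4U/\mu).$$

Applying (F2) with $C=(I+D)^{-1/2}$ gives

$$\varphi(I+D,Y)\le\operatorname{tr}f(Y)-\gamma_t.$$

For the other term, let $R=(4/\mu)Z^{-1/2}UZ^{-1/2}$. By (12) and $\mu\ge5p$, we have $0\preceq R\preceq I/p$, so $(I+R)^p\preceq I+2pR$. Then (F3) gives

$$\operatorname{tr}(Z+4U/\mu)^p\le\operatorname{tr}\big(Z^p(I+R)^p\big)\le\operatorname{tr}Z^p+\frac{8p}\mu h_t.$$

Averaging the two estimates proves (16). □

## 4.3 States with no useful update

The next proposition is the central step. If no repeated update lowers the potential substantially, then a shift is cheap. This is where the exponent is matched to the block size.

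**Proposition 4.4** (Progress alternative)**.** *Let $p=q=\lceil\log_2(2b)\rceil$, $\beta:=20^q$, and $\mu\ge3072q$. Consider a state whose word has length $T\le2K$. Either appending some letter of the word decreases the potential by at least $\beta$, or*

$$M\le10^5\,\beta K/\mu. \tag{17}$$

*Proof* Put $r=1+1/q\le2$. We first show that

$$\operatorname{tr}\big(D_tf(Y)\big)\le3(1+2\gamma_t)^r. \tag{18}$$

Let $\sigma=\|D_t\|_2$. Since $D_t(I+D_t)^{-1}\succeq D_t/(1+\sigma)$, the left side is at most $(1+\sigma)\gamma_t$.

Suppose that $\sigma\ge1$, and let $v$ be a unit eigenvector of $D_t$ for $\sigma$. Then $D_t(I+D_t)^{-1}\succeq vv^\top/2$, and $v^\top Zv\ge\sigma/5$ by (12). Jensen's inequality gives

$$2\gamma_t\ge v^\top Z^qv-1\ge(\sigma/5)^q-1.$$

Thus $1+\sigma\le6(1+2\gamma_t)^{1/q}$. This bound is trivial when $\sigma<1$. Together with $\gamma_t\le(1+2\gamma_t)/2$, it proves (18).

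Now assume that no letter decreases the potential by $\beta$. Lemma 4.3 implies

$$1+2\gamma_t\le1+4\beta+\frac{16q}\mu h_t\le5\beta+\frac{h_t}{192}.$$

Use $(u+v)^r\le2(u^r+v^r)$ and $\beta^r=20\beta$ in (18) to obtain

$$\operatorname{tr}\big(D_tf(Y)\big)\le3000\beta+\frac{h_t^r}{32}. \tag{19}$$

The matrix $V_t=Z^{-1/2}U_tZ^{-1/2}$ has rank at most $b$ and norm at most $5/4$. Hence $\operatorname{tr}V_t\le2^q$. Hölder's inequality in an eigenbasis of $Z$ gives

$$h_t^r=\big(\operatorname{tr}V_tZ^q\big)^r\le(\operatorname{tr}V_t)^{1/q}\operatorname{tr}(V_tZ^{q+1})\le2\operatorname{tr}(U_tZ^q).$$

By (12), it follows that $\sum_th_t^r\le2\mu M$.

Sum (19) over $t$ and compare with (13). Since $10^qb\le\beta/2$,

$$\frac{\mu M}8-7\beta T\le3000\beta T+\frac{\mu M}{16}.$$

Therefore $M\le48112\,\beta T/\mu\le10^5\beta K/\mu$. □

# 5 Certified extension of a sweep

Let $w_0$ be any permutation of $[K]$. Both constructions in this section start from

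$$B_0:=\mu W_{w_0}+\tfrac18F_0,\qquad F_0:=F_{w_0}=S(S+\mu I)^{-1}\succ0.$$

The pair $(w_0,B_0)$ is a state with $Y\preceq8I$. On $[0,8]$ we have $f(y)\le9^py/8\le\frac{9^{p+1}}8\frac y{1+y}$. Hence (12) gives

$$\varphi(B_0,F_0)\le6\cdot9^p\,Kb/\mu. \tag{20}$$

After any sequence of moves, (4) shows that

$$B=\mu W_w+\tfrac18F_0-\delta\sum_jF_{w_j}, \tag{21}$$

where the $w_j$ are the words at which shifts were made. By (9), $F_0\preceq F_{w_j}\preceq F_w$. Two consequences will be used.

- Condition (11) holds as long as the total shift is at most $1/4$.
- If the total shift reaches $1/4$ and $B\succ0$, then $\mu W_w\succeq F_0/8$.

## 5.1 Deterministic extension

**Theorem 5.1** (Certified extension)**.** *Let $0\le m\le K$, and set*

$$\mu:=K\min\{8,\ 10^5q/m\},$$

*with $\mu=8K$ when $m=0$. Every permutation $w_0$ can be extended by at most $m$ letters to a word $w$ such that*

$$W_w\succeq\frac1{8\mu}\,S(S+\mu I)^{-1}. \tag{22}$$

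*In particular, (2) holds. The extension is computed deterministically from $A$ and the cover in $O(qmKn^3)$ arithmetic operations.*

*Proof* If $\mu=8K$, take $w=w_0$ and apply Corollary 3.2. Otherwise,

$$\kappa:=m/q=10^5K/\mu>12500,\qquad \mu\ge10^5q.$$

Take $p=q$, $\beta=20^q$, $J=\lceil m/2\rceil$ and $\delta=1/(4J)$. Starting from $(w_0,B_0)$, apply the following rule until $J$ shifts have been made:

> If appending some letter decreases the potential by at least $\beta$, append such a letter. Otherwise, shift by $\delta$.

We prove by induction that $B$ remains positive definite, that each shift increases the potential by at most $\beta$, and that at most $m$ letters are appended.

Suppose that a shift is due. The current word has length at most $K+m\le2K$, so Proposition 4.4 gives $M\le\beta\kappa$. Hence

$$\|Y\|_2^{q+1}\le M\le20^q\kappa\le\kappa^{q+1}.$$

Thus $q\delta\|Y\|_2\le\delta m\le1/2$. By Lemma 4.2, the shift preserves positivity and increases the potential by at most $2q\delta\beta\kappa\le\beta$.

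Appending a letter also preserves positivity. By (20) and $b\le2^{q-1}$, the initial potential is at most $3\beta K/\mu$. The potential is nonnegative, so the number of letters appended up to any moment is at most

$$\frac{3K}\mu+J\le3\cdot10^{-5}m+\frac{m+1}2\le m.$$

This completes the induction. The process ends after at most $2m$ moves with total shift $1/4$, and (21) yields (22).

To deduce (2), let $\lambda'=\min\{\lambda,1\}$. By (22),

$$1-\|Q_w\|_2^2\ge\frac{\lambda'}{8\mu(\lambda'+\mu)}\ge\frac{\lambda'}{16\mu^2}.$$

The definition of $\mu$ gives $\mu(1+m/q)\le(10^5+8)K$, and (2) follows.

It remains to count operations. Conjugation by $A^{1/2}$ replaces $P_k$ by $E_kA_{I_kI_k}^{-1}E_k^\top A$ and replaces $Q_w^\top$ by the reversed product. It leaves $\operatorname{tr}(I+B^{-1}F)^q$ unchanged. All potentials can therefore be evaluated from $A$ by rational operations. Each move tests $K$ letters at a cost of $O(qn^3)$ each. □

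Combining the theorem with (5) gives a bound for matrix inversion that holds from the first sweep.

**Corollary 5.2** (Finite-sweep inverse error)**.** *For the sweep of Theorem 5.1, every symmetric initial approximation, and every $r\ge1$,*

$$\|\mathcal E^{(r)}\|_2\le\big(1-10^{-12}\,\theta\min\{\lambda,1\}\big)^r\,\|\mathcal E^{(0)}\|_2.$$

*Remark* 5.3. The coordinate structure of the blocks was not used in the proof of (22). That inequality holds for any $K$ orthogonal projectors of rank at most $b$ whose sum is positive definite. It therefore applies to general exact subspace correction as well.

## 5.2 A random tail drawn once

The matrix computations can be avoided at the price of a larger logarithm. Starting from $w_0$, perform the following step $m$ times: choose a uniformly random position of the current word and append the letter found there. The resulting word is then used unchanged in every sweep.

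**Theorem 5.4** (Matrix-independent random extension)**.** *Let $0\le m\le K$, $0<\eta<1$, and $p:=\lceil\log_2(4Kb/\eta)\rceil$. For each fixed matrix, cover and permutation $w_0$, the random word $w$ satisfies*

$$1-\|Q_w\|_2^2\ge10^{-12}\left(\frac{1+m/p}K\right)^2\min\{\lambda,1\}$$

*with probability at least $1-\eta$.*

*Proof* Set $\mu=K\min\{8,10^5p/m\}$. As in the preceding proof, it suffices to obtain (22). If $\mu=8K$, this follows from Corollary 3.2 and (4). Assume therefore that $\mu=10^5pK/m$ and $m>12500p$.

For the analysis, precede each appended letter by a shift with $\delta=1/(4m)$. Call these two moves a round. Stop as soon as the potential at the end of a round is at least $20^p-1$. By (20), the initial potential is at most $10^pKb$, which is below this threshold.

Consider a round that begins with potential $\varphi<20^p-1$. Then $\|Y\|_2<19$, so Lemma 4.2 applies. Let primes denote quantities after the shift. We have $M\le M'$ and $\|Z'\|_2\le39$. By (12),

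$$\gamma_t'\ge\frac1{200}\operatorname{tr}\big(D_t'f(Y')\big),\qquad \sum_th_t'\le\mu M'.$$

Average (16) over the $T\le2K$ positions and use (13). The conditional expectation of the potential at the end of the round is at most

$$\varphi+\frac{M'}T\left(\frac{pT}{2m}+4p-\frac\mu{3200}\right)+10^pb.$$

The bracket is negative, because $pT/(2m)+4p\le5pK/m$. Each round therefore adds at most $10^pb$ in expectation, and the stopped potential has expectation at most $2\cdot10^pKb$.

By Markov's inequality, the probability of stopping is at most

$$\frac{2\cdot10^pKb}{20^p-1}\le4Kb\,2^{-p}\le\eta.$$

If the process does not stop, all $m$ shifts preserve positivity, and (21) gives (22). □

# 6 Obstructions and the sharp repetition law

We now prove that no placement of the repeated updates improves on Theorem 5.1 by more than a constant factor. The construction places many slow subsystems side by side. Each block takes one coordinate from at most $b$ of them, and any $m$ repeated blocks miss a large subsystem entirely.

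## 6.1 A subsystem that is slow in every order

For $s\ge1$ and $0<\tau<1$, let

$$A_s(\tau):=\tau I+(1-\tau)\mathbf 1\mathbf 1^\top\in\mathbb R^{s\times s}.$$

This matrix has unit diagonal, and its smallest eigenvalue is $\tau$ when $s\ge2$. The next estimate is essentially due to Sun and Ye [3]. We include a proof of the form needed here.

**Lemma 6.1** (Equicorrelated subsystem)**.** *Let $s\ge2$. For all sufficiently small $\tau$, every point Gauss–Seidel sweep for $A_s(\tau)$ that visits each coordinate exactly once has a propagator $Q$ with*

$$1-\rho(Q)^2\le40\,\tau/s^2.$$

*Proof* By symmetry, it suffices to treat the natural order. Suppose that

$$\zeta^{s-1}+(1-\tau)(1+\zeta+\dots+\zeta^{s-2})=0. \tag{23}$$

An update replaces one error coordinate by $-(1-\tau)$ times the sum of the others. Starting from $(1,\zeta,\dots,\zeta^{s-1})$, successive updates therefore replace $\zeta^j$ by $\zeta^{s+j}$. Thus $z=\zeta^s$ is an eigenvalue of $Q$.

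As $\tau\to0$, one root of (23) tends to $\omega=e^{2\pi i/s}$. Multiplying (23) by $\zeta-1$ gives

$$(1-\tau)(\zeta^s-1)+\tau\zeta^{s-1}(\zeta-1)=0.$$

Hence $z=1-\tau(1-\omega^{-1})+o(\tau)$, and

$$1-|z|^2=2\tau\big(1-\cos(2\pi/s)\big)+o(\tau).$$

The claim follows from $2(1-\cos(2\pi/s))\le4\pi^2/s^2<40/s^2$. □

## 6.2 Subsystems that avoid every set of repetitions

**Lemma 6.2** (Avoiding family)**.** *Let $0\le m\le K/2$, and put*

$$s_0:=\frac K{16(1+m/q)}.$$

*There is a family $\mathcal F$ of nonempty subsets of $[K]$ with the following properties.*

1. *Each $k\in[K]$ belongs to at least one and at most $b$ members of $\mathcal F$.*
2. *Every set $R\subseteq[K]$ with $|R|\le m$ is disjoint from a member of size at least $s_0$.*

*Proof* For $m=0$, take $\mathcal F=\{[K]\}$. For $m\ge1$, partition $[K]$ into $2m$ cells, each of size at least $\lfloor K/(2m)\rfloor\ge K/(4m)$.

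Let $\ell=\lfloor\log_2(2b)\rfloor\ge q/2$. Divide the cells into $g=\lceil2m/\ell\rceil\le1+4m/q$ groups of at most $\ell$ cells each. Let $\mathcal F$ consist of all nonempty unions of cells from a single group. Each element then lies in at least one and at most $2^{\ell-1}\le b$ members.

At least $m$ cells avoid $R$, so some group contains at least $m/g$ of them. Their union belongs to $\mathcal F$ and has size at least $K/(4g)\ge s_0$. □

**Theorem 6.3** (Obstruction for all short sweeps)**.** *Let $K\ge2$, $b\ge1$ and $0\le m\le K/2$. There are a rational SPD matrix and a partition into $K$ blocks of size at most $b$, with $\lambda\le1$, such that every word $w$ of length at most $K+m$ satisfies*

$$1-\rho(Q_w)^2\le10240\,\theta\,\lambda.$$

*If $s_0>1$, then $\lambda$ can be taken arbitrarily small.*

*Proof* Note that $\theta=1/(256s_0^2)$. If $s_0\le1$, the identity matrix with singleton blocks has $\lambda=1$ and satisfies the claim.

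Assume that $s_0>1$, and take $\mathcal F$ from Lemma 6.2. Choose a rational $\tau>0$ so small that Lemma 6.1 holds for all $2\le s\le K$. Use one coordinate $(C,k)$ for each pair with $k\in C\in\mathcal F$, and set

$$A:=\bigoplus_{C\in\mathcal F}A_{|C|}(\tau),\qquad I_k:=\{(C,k):k\in C\in\mathcal F\}.$$

The blocks form a partition and have sizes between $1$ and $b$. Each principal block $A_{I_kI_k}$ is an identity matrix, so $S=A$. Some member of $\mathcal F$ has at least two elements, and hence $\lambda=\tau$.

Updating $I_k$ performs one point update in each summand $C$ that contains $k$. Thus $Q_w$ is a direct sum of point Gauss–Seidel propagators.

If $w$ omits a block, the error coordinates in that block never change, and $\rho(Q_w)=1$. Otherwise, at most $m$ letters occur more than once in $w$. Some $C\in\mathcal F$ with $|C|\ge s_0$ avoids all these letters. On that summand, $w$ visits every coordinate exactly once. Lemma 6.1 gives

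$$1-\rho(Q_w)^2\le40\tau/s_0^2=10240\,\theta\lambda. \qquad\square$$

## 6.3 The law

Define the best guaranteed gaps, relative to the randomized benchmark, by

$$\Gamma_{\rm norm}(K,b,m):=\inf\ \max_{|w|\le K+m}\frac{1-\|Q_w\|_2^2}\lambda,$$

$$\Gamma_{\rm spec}(K,b,m):=\inf\ \max_{|w|\le K+m}\frac{1-\rho(Q_w)^2}\lambda.$$

Both infima range over SPD matrices of all dimensions and over all covers by $K$ blocks of size at most $b$ for which $\lambda\le1$.

**Theorem 6.4** (Sharp repetition law)**.** *For all $K\ge2$, $b\ge1$ and $0\le m\le K/2$,*

$$10^{-12}\,\theta\ \le\ \Gamma_{\rm norm}(K,b,m)\ \le\ \Gamma_{\rm spec}(K,b,m)\ \le\ 10240\,\theta,$$

*where $\theta$ is defined in (1). The same bounds hold if the covers are required to be partitions, or if the word must begin with a prescribed permutation.*

*Proof* The first inequality is Theorem 5.1, which applies to every cover and every initial permutation. The second follows from $\rho(Q_w)\le\|Q_w\|_2$. The third is Theorem 6.3, which uses a partition and applies to every word. □

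*Remark* 6.5. The repeated blocks must depend on the matrix or on chance. Fix any word of length at most $3K/2$ that contains all $K\ge3$ letters. At least $K/2$ letters occur exactly once. Place $A_s(\tau)$ on these coordinates and the identity on the others. For small $\tau$, Lemma 6.1 gives $1-\rho(Q_w)^2\le160\lambda/K^2$, already with singleton blocks.

## 6.4 Discussion

Theorem 6.4 shows that several apparent freedoms have no effect on the order of the worst case. Optimizing the initial ordering, or inserting the extra updates in the middle of the sweep, gains at most a constant factor over appending them to an arbitrary ordering. Passing from the norm to the exact asymptotic factor also gains at most a constant. These are worst-case statements. On an individual matrix the ordering can matter greatly, and the hardness result of [2] concerns that instance-wise problem.

The block size appears in the two halves of the proof for different reasons. In the construction, the exponent $q$ makes the rank factor $b^{1/q}$ bounded, at the cost of shifts that are $q$ times smaller. In the obstruction, blocks of size $b$ can encode all unions of about $\log_2b$ cells. The two effects have the same order. In particular, when $b\ge2^m$, the $m$ repeated updates improve the worst case by at most a constant factor.

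The constants have not been optimized. The guarantee (22) improves on the one for $m=0$ only when $m>12500q$, and we report no numerical experiments. Sharpness is proved only for $m\le K/2$, although the construction remains valid up to $m=K$. We do not determine how much longer a block sweep must be to remove the factor $\log^2(2b)$.

# 7 Conclusion

For exact block relaxation and IBMI with $K$ blocks of size at most $b$ and $\lambda\le1$, the best fixed sweep with at most $m\le K/2$ repeated updates has worst-case contraction gap of order $\lambda\big((1+m/\log(2b))/K\big)^2$. This rate can be obtained deterministically from $A$, starting from any ordering of any overlapping cover, and it bounds the error after every sweep. Disjoint blocks already show that it cannot be improved beyond a constant factor, even asymptotically. A random tail drawn once gives the same guarantee with high probability and a larger logarithm, without any computation with the matrix.

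# References

[1] Paterson, A., Pestana, J., Dolean, V.: An iterative block matrix inversion (IBMI) algorithm for symmetric positive definite matrices with applications to covariance matrices. SIAM J. Matrix Anal. Appl. **47**(3), 1605–1627 (2026)

[2] Nguyen, B.T.: Exact spectral certificates and ordering geometry for overlapping block matrix inversion. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11357445/v1

[3] Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185**, 487–520 (2021)

[4] Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15**(2), 262–278 (2009)

[5] Leventhal, D., Lewis, A.S.: Randomized methods for linear constraints: convergence rates and conditioning. Math. Oper. Res. **35**(3), 641–654 (2010)

[6] Griebel, M., Oswald, P.: Greedy and randomized versions of the multiplicative Schwarz method. Linear Algebra Appl. **437**(7), 1596–1610 (2012)

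[7] Xiao, P., Xiao, Z., Sun, R.: Two symmetrized coordinate descent methods can be $O(n^2)$ times slower than the randomized version. SIAM J. Optim. **31**(4) (2021)

[8] Oswald, P., Zhou, W.: Random reordering in SOR-type methods. Numer. Math. **135**(4), 1207–1220 (2017). Correction: **154**, 521–525 (2023)

[9] Yu, R., Diakonikolas, J.: Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034 (2026)

[10] Li, X., Sun, R.: Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654 (2026)

[11] Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**(6), 1704–1721 (2012)

[12] Allen-Zhu, Z., Liao, Z., Orecchia, L.: Spectral sparsification and regret minimization beyond matrix multiplicative updates. In: Proceedings of STOC 2015, 237–245 (2015)

[13] Lee, Y.T., Sun, H.: Constructing linear-sized spectral sparsification in almost-linear time. SIAM J. Comput. **47**(6), 2315–2336 (2018)

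[14] de Carli Silva, M.K., Harvey, N.J.A., Sato, C.M.: Sparse sums of positive semidefinite matrices. ACM Trans. Algorithms **12**(1), Article 9 (2016)

[15] A simple walk for algorithmic Kadison–Singer. Preprint, arXiv:2612.50729, Section 4

[16] Lieb, E.H., Thirring, W.E.: Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In: Studies in Mathematical Physics, 269–303. Princeton University Press (1976)
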